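# Generic Identifiability of Variational Autoencoders with Unrestricted Decoders via the Heat Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational autoencoders (VAEs) with a standard Gaussian prior are usually regarded as unidentifiable, because their likelihood is unchanged by every measure-preserving transformation of the latent variable. Existing guarantees therefore add auxiliary variables or restrict the decoder. We show that the evidence lower bound (ELBO) removes this ambiguity on its own. Consider Gaussian encoders with diagonal or full covariance, and optimize over all measurable decoders. For a generic data density in sufficiently high dimension, either every optimal encoder is degenerate, or the optimum is unique up to a signed permutation (diagonal covariance) or an orthogonal map (full covariance). For diagonal encoders with $k$ latent variables, data dimension $4k^2+6k$ suffices. We rule out degeneracy at small decoder noise for data near a suitably curved $k$-dimensional manifold, which gives generic uniqueness there with no assumption on the learned model. The analysis uses the heat equation satisfied by Gaussian averages of a decoder to read the latent affine structure from the second derivatives of the reconstruction map.

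## 1 Introduction

A central aim of representation learning is to find latent coordinates that are determined by the data. Variational autoencoders [1, 2] are among the most common tools for this purpose. Their likelihood, however, does not determine such coordinates. If $h$ preserves the prior, then the decoders $f$ and $f\circ h$ generate the same distribution. This observation underlies the impossibility results for nonlinear independent component analysis and unsupervised disentanglement [3, 4].

The known remedies change the model in one of two ways. (i) They condition the prior on an observed auxiliary variable [5], which is often unavailable. (ii) They confine the decoder to a special class, such as piecewise-affine, locally isometric or conformal maps [6, 7, 8]. Yet experiments find that VAEs trained without side information can learn reproducible representations [9]. Since a VAE maximizes the ELBO rather than the likelihood, several works have looked to the Gaussian encoder for an explanation [10, 11, 12]. To our knowledge, none proves uniqueness of the optimum over general nonlinear decoders. This leaves the following question.

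*Question 1: With a standard Gaussian prior, no auxiliary variable and no restriction on the decoder, can the ELBO determine the representation up to the symmetries of the encoder family?*

Identifiability theorems usually assume some variability of a ground-truth model. An ELBO optimizer is defined only implicitly, so such conditions are harder to verify for it.

*Question 2: Can uniqueness be guaranteed by conditions on the data alone?*

We answer both questions positively for generic data.

| Prior | Decoders | Criterion | Conclusion | Result |
|---|---|---|---|---|
| Uses an auxiliary variable | Injective | Likelihood | Identifiable | [5] |
| Gaussian mixture | Piecewise affine | Likelihood | Identifiable up to affine maps | [6] |
| Independent, non-Gaussian | Isometric or conformal | Likelihood | Identifiable | [7, 8] |
| Standard Gaussian | Linear | ELBO | Principal directions | [13] |
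| Factorized | Fixed, smooth, invertible | ELBO, vanishing noise | Orthogonality penalty | [12] |
| **Standard Gaussian** | **All measurable maps** | **ELBO** | **Generically unique if nondegenerate** | **Theorem 2** |
| **Standard Gaussian** | **All measurable maps** | **ELBO, small fixed noise** | **Generically unique near curved manifolds** | **Corollary 2** |

*Table 1: Results on the identifiability of latent representations. Each row has further regularity conditions.*

### 1.1 Our Contributions

**Uniqueness without structural restrictions:** At any fixed noise level and for generic data, an optimum with a nondegenerate encoder is the only optimum up to symmetry (Theorem 2). The data need not come from the model. Approximate optimizers of the empirical ELBO then converge to this optimum (Corollary 1). Near a curved manifold and at small noise, every optimum is nondegenerate (Theorem 3).

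**Analysis technique:** We show that the ELBO, as a function of the data point, determines the decoder under a rank condition at a single point (Theorem 1). The corresponding statement for the log-likelihood is false. We then show that small changes of the data force the optimizer to satisfy the rank condition. This second step needs no nondegeneracy of the objective's Hessian with respect to the decoder.

### 1.2 Related Works on Identifiability

**Identifiability from the likelihood:** Besides [5, 6, 7, 8], Cui and Xu [14] obtain asymptotic identifiability with a flexible prior for binary decoders built on linear predictors. No likelihood argument can cover a decoder class that is closed under all measure-preserving maps, as ours is.

**The role of the encoder:** Rolínek et al. [10] relate diagonal encoders to orthogonal decoder Jacobians, and Reizinger et al. [12] derive the resulting penalty in the small-noise limit. The closest idea to ours is due to Kumar and Poole [11], who observe that a restricted variational family excludes reparametrizations that take the encoder out of that family. This does not exclude other, unrelated optima, which a uniqueness theorem must do. Shekhovtsov et al. [15] characterize exponential-family VAEs with zero variational gap. Dai and Wipf [16] construct VAEs whose gap vanishes with the noise.

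**Sources of techniques:** Deducing generic uniqueness from the convexity of a value function is classical [17, 18]. The Gaussian differentiation identity that we use is Price's theorem [19], and our rank condition is modeled on free maps [20]. The first part of the proof of Theorem 3 is a version of the asymptotic tightness of Shannon's lower bound [21].

## 2 Preliminaries of VAEs

### 2.1 Decoder and Encoder

The data follow a probability law $P$ on the closed unit ball $B\subset\mathbb R^D$. The prior is $\gamma=\mathcal N(0,I_k)$. A decoder is a measurable map $f:\mathbb R^k\to\mathbb R^D$, and it defines the observation model $\mathcal N(f(z),\sigma^2I_D)$ with $\sigma>0$ fixed.

Let $\mathcal S$ be either the space of diagonal $k\times k$ matrices or the space of symmetric ones. Put
$$\Theta=\{\theta=(m,\Sigma)\in\mathbb R^k\times\mathcal S:\Sigma\succ0\},\qquad K=\dim\Theta .$$
Write $q_\theta$ for the density of $\mathcal N(m,\Sigma)$ and $\mathbb E_\theta$ for expectation under it. An encoder is a measurable map $\theta(\cdot):B\to\Theta$.

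### 2.2 Training Objective

Up to a constant, the negative ELBO is
$$J_P(f,\theta)=\int\Big[\frac{\mathbb E_{\theta(x)}|x-f(Z)|^2}{2\sigma^2}+\mathrm{KL}(q_{\theta(x)}\|\gamma)\Big]P(dx).$$
We minimize it over all decoders and encoders. Reweighting the KL term amounts to changing $\sigma$, so $\beta$-VAEs are included.

Projecting $f$ onto $B$ strictly decreases the loss unless $f\in B$ almost everywhere. We therefore work in the set $\mathcal F$ of $B$-valued decoders, with the $L^2(\gamma)$ metric. The set of optimal decoders is denoted by $\mathrm{Opt}(P)$. It is nonempty, and each optimal decoder has a $P$-almost everywhere unique optimal encoder (Lemma 1).

### 2.3 Metrics

Let $\mathbb G$ be the group of signed permutations in the diagonal case, and the orthogonal group in the full case. The objective is invariant under $\mathbb G$, so we compare decoders by
$$\Delta(f,\tilde f)=\min_{O\in\mathbb G}\|\tilde f-f\circ O\|_{L^2(\gamma)}.$$
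We call $P$ **identifying** if $\mathrm{Opt}(P)$ is a single $\mathbb G$-orbit. This is uniqueness of the learned representation. It makes no reference to ground-truth factors.

Let $\mathcal P_+$ be the set of continuous, strictly positive probability densities on $B$, with the supremum norm. A property is **generic** if it holds on a residual set, that is, a set containing a countable intersection of dense open sets.

## 3 Identifying a Decoder from Its ELBO

### 3.1 The ELBO Function

For $f\in\mathcal F$, define
$$F_f(\theta)=\mathbb E_\theta f,\qquad c_f(\theta)=\tfrac12\mathbb E_\theta|f|^2+\sigma^2\mathrm{KL}(q_\theta\|\gamma),$$
$$\Psi_f(x)=\max_{\theta\in\Theta}\{x\cdot F_f(\theta)-c_f(\theta)\}.\tag{1}$$
The best ELBO at $x$ is $\sigma^{-2}(\Psi_f(x)-|x|^2/2)$ plus a constant. Thus $\mathrm{Opt}(P)$ is the set of maximizers in
$$V(P)=\sup_{f\in\mathcal F}\int\Psi_f\,dP .$$

**Definition 1 (Regular point).** An interior point $x_0$ of $B$ is regular for $f$ if (1) has a unique maximizer $\theta_0$, the Hessian $H$ of $c_f-x_0\cdot F_f$ at $\theta_0$ is positive definite, and $dF_f(\theta_0)$ is injective.

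### 3.2 The Heat Equation and Free Points

Identify a tangent vector $(a,A)\in\mathbb R^k\times\mathcal S$ with the polynomial $v(\omega)=a\cdot\omega+\frac12\omega^\top A\omega$, and let $\mathcal T$ be the space of these polynomials. The heat equation says that the derivative of $q_\theta$ in the direction $v$ is $v(\partial_m)q_\theta$.

Let $\mathcal Q$ be the span of $\mathcal T$ and all products of two elements of $\mathcal T$, and let $N=\dim\mathcal Q$. Counting monomials gives
$$(K,N)=\big(2k,\ 2k(k+1)\big)\ \text{(diagonal)},\qquad (K,N)=\Big(\tfrac{k(k+3)}2,\ \tbinom{k+4}4-1\Big)\ \text{(full)}.$$
Define the linear map $\mathcal L_{f,\theta}:\mathcal Q\to\mathbb R^D$ by $\mathcal L_{f,\theta}u=u(\partial_m)F_f(\theta)$. Then
$$dF_f(\theta)[v]=\mathcal L_{f,\theta}v,\qquad d^2F_f(\theta)[v,v']=\mathcal L_{f,\theta}(vv').\tag{2}$$

**Definition 2 (Free point).** A regular point is free if $\mathcal L_{f,\theta_0}$ is injective.

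**Theorem 1 (The ELBO determines the decoder).** *Let $x_0$ be free for $f\in\mathcal F$. If $\tilde f\in\mathcal F$ satisfies $\Psi_{\tilde f}=\Psi_f$ near $x_0$, then $\Delta(f,\tilde f)=0$.*

The competing decoder $\tilde f$ need not be continuous or injective. The proof is in Appendix C.

## 4 Uniqueness of the Optimum for Generic Data

### 4.1 Technical Assumptions

**Assumption 1 (Data dimension).** $D\ge K+2N$.

For ten latent variables, this means $D\ge460$ with diagonal encoders and $D\ge2065$ with full encoders.

**Definition 3 (Nondegenerate optimum).** Let $p\in\mathcal P_+$ and $X\sim p$. An optimum is degenerate if its encoder output $\theta(X)$ lies almost surely in a Lebesgue-null subset of $\Theta$. Otherwise it is nondegenerate.

An unused latent coordinate or an exactly constant encoder variance makes an optimum degenerate. Section 5 gives conditions on the data that exclude degeneracy.

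### 4.2 Uniqueness Guarantees

**Theorem 2 (Generic uniqueness).** *Fix $\sigma>0$ and suppose Assumption 1 holds. For generic $p\in\mathcal P_+$, either every optimum is degenerate or $p$ is identifying.*

No such result holds for the likelihood. Let $f$ be nonconstant, and let $h$ be a mixing $\gamma$-preserving map. The decoders $f\circ h^n$ all have the same likelihood. They have the same norm as $f$ and converge weakly to its mean, so they eventually leave the compact $\mathbb G$-orbit of $f$. The uniqueness in Theorem 2 is therefore due to the variational gap.

**Corollary 1 (Consistency).** *Let $P$ be identifying, with optimal decoder $f$. Suppose $P_n\to P$ weakly and $J_{P_n}(f_n,\theta_n)\le\inf J_{P_n}+o(1)$, where $f_n\in\mathcal F$. Then $\Delta(f_n,f)\to0$.*

This follows from Lemma 1(a). It applies almost surely to the empirical measures of i.i.d. samples.

### 4.3 Proof Sketch of Theorem 2

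The full proof is in Appendix D.

**Step 1: Reducing to a free point.** The function $V$ is convex, and each optimal $\Psi_f$ is a subgradient. For generic data, all optima thus have the same ELBO function. By Theorem 1, it remains to produce a free point.

**Step 2: Expressing freeness through the ELBO.** A regular point is free if a certain matrix of second and third derivatives of $\Psi_f$ has full rank.

**Step 3: Perturbing the data.** We add derivatives of a narrow bump to the density. The gradient of $V$ along these perturbations approximates a projection of that matrix.

**Step 4: Proving strong convexity.** Refitting the decoder while keeping the encoder fixed yields a quadratic gain. The gradient therefore has a Lipschitz inverse.

**Step 5: Comparing volumes.** A map with a Lipschitz inverse cannot send a ball into a very thin neighborhood of an algebraic hypersurface. Some perturbation must give full rank.

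## 5 Example: Data near a Curved Manifold

We now verify nondegeneracy from the data alone.

**Assumption 2 (Curved manifold).** The law $P_0$ has a smooth positive density $\rho$ on a compact smooth $k$-dimensional submanifold $M$ of the interior of $B$, possibly with boundary. At some interior point of $M$, the second fundamental form $\mathrm{II}$ is injective on symmetric 2-tensors.

The last condition says that the distinct first and second partial derivatives of a chart are linearly independent at one point. When $D\ge k(k+3)/2$, it holds for an open dense set of embeddings. There is no condition on the topology of $M$, and no isometry or orthogonality condition.

**Theorem 3 (Nondegeneracy).** *Under Assumption 2, there is $\sigma_0>0$ with the following property. For each $\sigma<\sigma_0$, the law $P_0$ has a weakly open neighborhood $\mathcal U$ such that every optimum for every $p\in\mathcal U\cap\mathcal P_+$ is nondegenerate.*

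**Corollary 2 (Uniqueness from conditions on the data).** *Under Assumptions 1 and 2, for $\sigma<\sigma_0$, a generic density in $\mathcal U\cap\mathcal P_+$ is identifying. The identifying laws also form a dense $G_\delta$ subset of $\mathcal U$ in the weak topology.*

Both results are proved in Appendix E.

Genericity cannot be dropped. Take $k=1$, and let $P_0$ be uniform on a circle centered at the origin. Rotations of the plane of the circle act on $\mathrm{Opt}(P_0)$. If this set were a single $\mathbb G$-orbit, it would be finite, so these rotations would fix each optimal decoder. The decoder would then be orthogonal to that plane and have loss of order $\sigma^{-2}$. This contradicts the $O(\log(1/\sigma))$ bound (7) below.

## 6 Conclusion

For generic data, the ELBO of a standard VAE selects one representation from a class in which the likelihood selects none, provided that some optimum is nondegenerate. This proviso holds near curved manifolds at small noise. The results concern global optima, use genericity in the sense of Baire, and give no convergence rates. Degenerate optima, including those with inactive latent coordinates, remain open, as does the smallest sufficient data dimension.

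# Appendix

## A Notation and Standard Tools

Constants $C$ may change from line to line. For a measure, $\|\cdot\|_1$ is the total variation norm. We use the following facts.

- **Mazur's theorem [17].** A continuous convex function on an open convex subset of a separable Banach space is Gateaux differentiable on a dense $G_\delta$ set.
- **Fort's theorem [22].** An upper semicontinuous map from a Baire space to the nonempty compact subsets of a metric space is lower semicontinuous at every point of a residual set.
- **Alexandrov's theorem.** A convex function on an open convex subset of $\mathbb R^D$ has a second-order Taylor expansion almost everywhere.
- **Polynomial sublevel sets [23, 24].** The linear image in $\mathbb R^\ell$ of an algebraic set of dimension less than $\ell$ lies in the zero set of a nonzero polynomial $\pi$. If $\pi$ has degree $\nu$, then within any fixed bounded set, $\mathrm{vol}\{|\pi|\le s\}\le Cs^{1/\nu}$.
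- **Analytic functions.** A real-analytic function on a connected open set that vanishes on a set of positive measure vanishes identically.

## B Basic Properties of the Optima

For $f\in\mathcal F$, the functions $F_f$ and $c_f$ are real-analytic. On compact subsets of $\Theta$, their derivatives of each order are bounded uniformly in $f$ and depend continuously on $f$, by dominated convergence.

Comparison with $q_\theta=\gamma$ shows that every maximizer in (1) lies in the compact set $\{\theta:\mathrm{KL}(q_\theta\|\gamma)\le2/\sigma^2\}$. The functions $\Psi_f$ are convex, 1-Lipschitz and uniformly bounded on $B$. They depend continuously on $f$ in the supremum norm.

**Lemma 1.**

*(a) If $P_n\to P$ weakly and $\int\Psi_{f_n}dP_n\ge V(P_n)-o(1)$, then a subsequence of $(f_n)$ converges in $L^2(\gamma)$ to an element of $\mathrm{Opt}(P)$. Hence $\mathrm{Opt}$ is upper semicontinuous with nonempty compact values.*

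*(b) If $f\in\mathrm{Opt}(P)$, then the maximizer $\theta(x)$ in (1) is unique for $P$-almost every $x$, and*
$$\int q_{\theta(x)}(z)\,(x-f(z))\,P(dx)=0\quad\text{for almost every }z.\tag{3}$$

*Proof.* (a) Since the functions $\Psi_f$ are uniformly bounded and Lipschitz, $\sup_f|\int\Psi_f\,d(P_n-P)|\to0$. Hence $\int\Psi_{f_n}dP\to V(P)$.

Pass to weak-* limits $f_n\rightharpoonup f$ and $|f_n|^2\rightharpoonup s$ in $L^\infty$. By convexity, $f\in\mathcal F$ and $s\ge|f|^2$. Gaussian averages converge uniformly on compact subsets of $\Theta$. So $\Psi_{f_n}$ converges uniformly to the function obtained from (1) by replacing $|f|^2$ with $s$.

If $s>|f|^2$ on a set of positive measure, this limit is strictly below $\Psi_f$ everywhere. That gives $\int\Psi_f\,dP>V(P)$, which is impossible. Thus $s=|f|^2$, the convergence is strong, and $f$ is optimal.

(b) Any Borel selection of maximizers is an optimal encoder. Minimizing the squared error for this encoder gives (3).

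Let $\theta$ and $\theta'$ be the lexicographically smallest and largest selections. Switching from one to the other on a Borel set $A$ and applying (3) gives
$$\int_A\big(q_{\theta(x)}-q_{\theta'(x)}\big)(z)\,(x-f(z))\,P(dx)=0\quad\text{for almost every }z.$$
Letting $A$ range over a countable generating algebra shows that the integrand vanishes for almost every $(x,z)$. Distinct Gaussian densities differ almost everywhere. So if $\theta\ne\theta'$ with positive probability, then $f$ is constant. But for constant $f$, the only maximizer is the prior. ∎

**Lemma 2.** *Let $x_0$ be regular for $f$. There are a neighborhood $\mathcal V$ of $f$ and a closed ball $B_0$ around $x_0$ such that every $x\in B_0$ is regular for every $g\in\mathcal V$. On $B_0$, the maximizer $\theta_g(x)$ is an analytic submersion and $\nabla\Psi_g=F_g\circ\theta_g$. The derivatives of $\theta_g$ and $\Psi_g$ of each order are bounded uniformly in $g\in\mathcal V$ and depend continuously on $g$.*

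*Proof.* By compactness, for $(g,x)$ near $(f,x_0)$ all maximizers lie in a small ball around $\theta_0$. On this ball the objective is uniformly strongly concave and $dF_g$ is injective. Apply the implicit function theorem to $dF_g(\theta)^\top x=\nabla c_g(\theta)$. It gives $d\theta_g=H^{-1}dF_g^\top$, where $H$ is the Hessian at the maximizer. This matrix has rank $K$. The remaining claims follow by differentiation. ∎

**Lemma 3.** *For $p\in\mathcal P_+$ and $f\in\mathrm{Opt}(p)$, the following are equivalent: (i) the optimum is nondegenerate; (ii) $dF_f(\theta(x))$ is injective for a set of $x$ of positive measure; (iii) $f$ has a regular point.*

*Proof.* (i)⇒(ii). The analytic map $E=(F_f,c_f)$ has its maximal rank on an open set of full measure. By (i) and Lemma 1(b), with positive probability $\theta(X)$ lies in this set and is the unique maximizer. If the maximal rank were less than $K$, the level set of $E$ through $\theta(X)$ would contain other maximizers. So the rank is $K$. At a maximizer we have $dc_f=x^\top dF_f$, so $dF_f$ has rank $K$ as well.

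(ii)⇒(iii). Choose an interior point $x_0$ of $B$ in the given set, at which the maximizer $\theta_0$ is unique and $\Psi_f$ has a second-order expansion. The Hessian $H$ is positive semidefinite. Suppose $Hv=0$ with $v\ne0$, and put $w=dF_f(\theta_0)v\ne0$. Testing (1) with $\theta_0+tv$ gives, for fixed $\epsilon>0$,
$$\Psi_f(x_0+\epsilon tw)-\Psi_f(x_0)-\epsilon t\,w\cdot F_f(\theta_0)\ge\epsilon t^2|w|^2-o(t^2).$$
For small $t$ the left side is at most $C\epsilon^2t^2|w|^2$, with $C$ independent of $\epsilon$. Taking $\epsilon<1/C$ gives a contradiction.

(iii)⇒(i). By Lemma 2, the encoder is a submersion on a ball. Under a submersion, preimages of null sets are null. ∎

## C Proof of Theorem 1

Write $E=(F,c)$ for $(F_f,c_f)$, and use tildes for the objects associated with $\tilde f$.

### Step 1: Constructing a Map between the Two Encoders

For $x$ near $x_0$, the common function $\Psi$ is differentiable. Every maximizer $\tilde\theta$ for $\tilde f$ at $x$ therefore satisfies
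$$\tilde E(\tilde\theta)=\big(\nabla\Psi(x),\ x\cdot\nabla\Psi(x)-\Psi(x)\big)=E(\theta_f(x)).$$
Since $\theta_f$ is a submersion, $\theta_0$ has a neighborhood $W$ with $\mathcal M:=E(W)\subset\tilde E(\Theta)$. Shrink $W$ so that $\mathcal L_{f,\theta}$ is injective on $W$ and $\mathcal M$ is an embedded analytic $K$-manifold.

By the area formula, the set of points of $\tilde E^{-1}(\mathcal M)$ where $d\tilde E$ has rank $K$ has positive measure. Take a density point $\tilde\theta_1$ belonging to this set. Near $\tilde E(\tilde\theta_1)$, the manifold $\mathcal M$ is the zero set of finitely many analytic functions. Their compositions with $\tilde E$ vanish on a set of positive measure in a small ball around $\tilde\theta_1$, hence on the whole ball.

Thus $\tilde E$ is a local diffeomorphism into $\mathcal M$ near $\tilde\theta_1$. On some open box in $W$, we obtain a diffeomorphism $\Phi=(\mu,S)$ onto an open subset of $\Theta$ with
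$$F=\tilde F\circ\Phi,\qquad c=\tilde c\circ\Phi .$$

### Step 2: Showing That the Map Is Affine

Put $\mathcal L=\mathcal L_{f,\theta}$, $\tilde{\mathcal L}=\mathcal L_{\tilde f,\Phi(\theta)}$ and $\tilde v=d\Phi[v]$. The chain rule and (2) give
$$\mathcal Lv=\tilde{\mathcal L}\tilde v,\qquad \mathcal L(v^2)=\tilde{\mathcal L}\big(\tilde v^2+d^2\Phi[v,v]\big).$$
The polynomials $v$ and $v^2$ span $\mathcal Q$. So the range of $\tilde{\mathcal L}$ contains that of $\mathcal L$, and $\tilde{\mathcal L}$ is injective too.

Call $a\in\mathbb R^k$ *admissible* if $aa^\top\in\mathcal S$. A polynomial $v\in\mathcal T$ satisfies $v^2\in\mathcal T$ exactly when $v=a\cdot\omega$ with $a$ admissible. In that case $v^2$ is the tangent vector $(0,2aa^\top)$.

For such $v$, the first identity also applies to $v^2$. Injectivity of $\tilde{\mathcal L}$ yields
$$\tilde v^2=d\Phi[v^2]-d^2\Phi[v,v]\in\mathcal T.\tag{4}$$
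Hence $\tilde v=b\cdot\omega$ with $b$ admissible. Writing $\partial_a=a\cdot\partial_m$, this says that $\partial_aS=0$ and $b=\partial_a\mu$. The coordinate vectors are admissible, so $S$ depends only on $\Sigma$. The covariance and mean components of (4) are
$$d_\Sigma S[aa^\top]=bb^\top,\qquad 2\,d_\Sigma\mu[aa^\top]=\partial_a^2\mu .$$

By the first equation, $bb^\top$ does not depend on $m$. By continuity, neither does $b$. Thus $\mu$ is affine in $m$. The second equation now gives $d_\Sigma\mu=0$, because the matrices $aa^\top$ span $\mathcal S$. Integrating the first equation, we find
$$\Phi(m,\Sigma)=\big(\Lambda m+\lambda,\ \Lambda(\Sigma+S_0)\Lambda^\top\big).$$
Here $\Lambda$ is invertible and preserves admissible vectors, and $S_0\in\mathcal S$.

### Step 3: Using the KL Term

For admissible $a$, the operator $2\,d_\Sigma[aa^\top]-\partial_a^2$ annihilates Gaussian averages. The function $c$ is a Gaussian average minus $\frac{\sigma^2}2\log\det\Sigma$, and the same is true of $\tilde c$. Applying the operator to $c=\tilde c\circ\Phi$ gives
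$$a^\top\Sigma^{-1}a=a^\top(\Sigma+S_0)^{-1}a .$$
Both inverses lie in $\mathcal S$, so $S_0=0$.

Consequently, $f$ and $z\mapsto\tilde f(\Lambda z+\lambda)$ have the same Gaussian averages on an open subset of $\Theta$, and hence on all of $\Theta$. Gaussian convolution is injective on bounded functions, so they agree almost everywhere.

The identity $c=\tilde c\circ\Phi$ now says that the two KL terms agree. Therefore $|m|^2-|\Lambda m+\lambda|^2$ is constant on an open set. It follows that $\Lambda$ is orthogonal and $\lambda=0$. In the diagonal case $\Lambda$ also permutes the coordinate axes. Thus $\Lambda\in\mathbb G$. ∎

## D Proof of Theorem 2

### Step 1: Reducing to a Free Point

Apply Mazur's theorem to $V$ on $\mathcal P_+$, which is an open convex subset of a closed affine hyperplane in $C(B)$. Each optimal $\Psi_f$ is a subgradient. At a point of Gateaux differentiability, two optimal functions $\Psi_f$ therefore differ by a constant. Their integrals against the density agree, so they are equal. Call these densities *Mazur points*.

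For $\eta>0$, let $\mathcal A_\eta$ be the set of densities that have two optimal decoders at $\Delta$-distance at least $\eta$. It is closed by Lemma 1(a), so its boundary is nowhere dense. By Fort's theorem, a generic $p$ is a point of lower semicontinuity of $\mathrm{Opt}$ and lies on none of the boundaries $\partial\mathcal A_{1/j}$, $j\ge1$.

Suppose that such a $p$ has a nondegenerate optimum $f$ and is not identifying. Then $p$ is interior to some $\mathcal A_\eta$. We will prove the following.

**Claim.** *Every neighborhood of $p$ contains a nonempty open set of densities, each of which has an optimal decoder with a free point.*

Given the claim, choose such an open set inside $\mathcal A_\eta$, and a Mazur point in it. By Theorem 1 this density is identifying, which is a contradiction.

### Step 2: Expressing Freeness through the ELBO

By Lemma 3, $f$ has a regular point $x_0$. Take $\mathcal V$ and $B_0$ from Lemma 2, and write $\theta=\theta_f$. Let $e_1,\dots,e_n$ be an orthonormal basis of $\ker d\theta(x_0)$. Then $n=D-K\ge2N$.

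Let $\mathsf D$ be a constant-coefficient differential operator in $x$ that has only terms of orders one and two, in directions orthogonal to all $e_j$. By the chain rule, at $x_0$,
$$\mathsf Dq_{\theta(x)}=u_{\mathsf D}(\partial_m)q_{\theta_0},\qquad\text{where}\quad u_{\partial_a}=\partial_a\theta,\quad u_{\partial_a\partial_b}=(\partial_a\theta)(\partial_b\theta)+\partial_a\partial_b\theta .$$
Here $\partial_a$ is a directional derivative in $x$, and derivatives of $\theta$ are viewed as elements of $\mathcal T$. Since $\theta$ is a submersion, $\mathsf D\mapsto u_{\mathsf D}$ is onto $\mathcal Q$. Choose $\mathsf D_1,\dots,\mathsf D_N$ whose images form a basis.

For $g\in\mathcal V$, define the $N\times n$ matrix
$$\Gamma(g)_{ij}=\mathsf D_i\partial_{e_j}\Psi_g(x_0)=e_j\cdot\mathsf D_i(F_g\circ\theta_g)(x_0).$$
The vectors $\mathsf D_i(F_g\circ\theta_g)(x_0)$ lie in the range of $\mathcal L_{g,\theta_g(x_0)}$. So if $\Gamma(g)$ has rank $N$, then $x_0$ is free for $g$.

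For $t\in\mathbb R^{N\times n}$, set $\mathsf D_t=\sum_{ij}t_{ij}\mathsf D_i\partial_{e_j}$ and
$$w_t(z)=\mathsf D_t\big[q_{\theta(x)}(z)(x-f(z))\big]\big|_{x=x_0},\qquad T_0=\{t:w_t=0\text{ a.e.}\}.$$

We show that $\dim T_0\le N$. Since $\partial_{e_j}\theta(x_0)=0$, all triple products vanish in the chain rule for $\mathsf D_tq_{\theta(x)}$ at $x_0$. This function of $z$ therefore lies in the $N$-dimensional space $\{u(\partial_m)q_{\theta_0}:u\in\mathcal Q\}$. Each $\mathsf D_i$ commutes with multiplication by $e_j\cdot x$, so at $x_0$,
$$e_j\cdot w_t=e_j\cdot(x_0-f)\,\mathsf D_tq_{\theta(x)}+\sum_it_{ij}\,\mathsf D_iq_{\theta(x)}.$$
The functions $\mathsf D_iq_{\theta(x)}|_{x_0}$ are linearly independent. Hence $t\mapsto\mathsf D_tq_{\theta(x)}|_{x_0}$ is injective on $T_0$, which proves the bound.

Let $T=T_0^\perp$, let $\ell=\dim T\ge Nn-N$, and let $\Pi$ be the orthogonal projection onto $T$. The matrices of rank less than $N$ form an algebraic set of dimension $Nn-(n-N+1)<\ell$. Their image $\mathcal B$ under $\Pi$ thus lies in the zero set of a nonzero polynomial on $T$, of some degree $\nu$. We conclude that
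$$g\in\mathcal V\ \text{ and }\ \Pi\Gamma(g)\notin\mathcal B\quad\Longrightarrow\quad x_0\text{ is free for }g.\tag{5}$$

### Step 3: Perturbing the Data

Fix an integer $r>\nu\ell(D+4)$. Choose a smooth compactly supported function $\chi$ with integral one whose moments of orders $1,\dots,r-1$ vanish. For small $h>0$, put
$$\chi_h(x)=h^{-D}\chi\big((x-x_0)/h\big),\qquad \psi_t=\mathsf D_t^*\chi_h,$$
where $*$ denotes the formal adjoint. Then $\int\psi_t=0$ and $\|\psi_t\|_\infty\le C|t|h^{-D-3}$.

For $g\in\mathcal F$, define $y(g)\in T$ by $\langle y(g),s\rangle=\int\psi_s\Psi_g$ for all $s\in T$. Integration by parts, Taylor's theorem and Lemma 2 give
$$|y(g)-\Pi\Gamma(g)|\le C_1h^r\qquad(g\in\mathcal V).\tag{6}$$

Let $T_h=\{t\in T:|t|<h^{D+4}\}$ and $p_t=p+\psi_t$. As $h\to0$, we have $p_t\to p$ in $\mathcal P_+$, uniformly over $t\in T_h$. By lower semicontinuity at $p$, we can choose $f_t\in\mathrm{Opt}(p_t)$ with $f_t\to f$, also uniformly. Let $\theta_t$ be an optimal encoder for $f_t$.

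### Step 4: Proving Strong Convexity

Take $t,t'\in T_h$ and put $s=t'-t$. Define
$$b(z)=\int\psi_s(x)\,q_{\theta_t(x)}(z)\,(x-f_t(z))\,dx .$$
Evaluate the objective for $p_{t'}$ at the encoder $\theta_t$ and the decoder $f_t+\varphi$, with $\varphi$ bounded. This decoder may leave $B$, which is harmless because projection onto $B$ only improves it. The term linear in $\varphi$ integrates to zero against $p_t$, by (3). Hence
$$V(p_{t'})\ge V(p_t)+\langle y(f_t),s\rangle+\int\varphi\cdot b\,dz-\tfrac12\|\varphi\|_\infty^2 .$$
The choice $\varphi=\|b\|_1\,b/|b|$, with $\varphi=0$ where $b=0$, makes the last two terms sum to $\frac12\|b\|_1^2$.

Integration by parts and Lemma 2 show that $\|b-w_s\|_1\le o(1)|s|$ as $h\to0$, uniformly in $t$. The map $s\mapsto w_s$ is injective on $T$. So $\|b\|_1\ge\kappa|s|$ for small $h$, with $\kappa>0$ independent of $h$.

Adding the inequalities for $(t,t')$ and $(t',t)$ gives $\langle y(f_{t'})-y(f_t),s\rangle\ge\kappa^2|s|^2$. Therefore
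$$|y(f_{t'})-y(f_t)|\ge\kappa^2|t'-t|.$$

### Step 5: Comparing Volumes

The points $y(f_t)$ lie in a fixed bounded set. Within this set, the $2C_1h^r$-neighborhood of $\mathcal B$ has volume at most $Ch^{r/\nu}$, by the sublevel bound. By Step 4, its preimage under $t\mapsto y(f_t)$ has outer measure at most $Ch^{r/\nu}$. The volume of $T_h$ is a constant times $h^{\ell(D+4)}$, which is larger for small $h$.

The convex function $t\mapsto V(p_t)$ is differentiable almost everywhere. So it is differentiable at some $t\in T_h$ with $\mathrm{dist}(y(f_t),\mathcal B)>2C_1h^r$. For every $g\in\mathrm{Opt}(p_t)$, the vector $y(g)$ is a subgradient at this $t$, so $y(g)=y(f_t)$.

By upper semicontinuity, every optimal decoder $g$ for every density $p'$ near $p_t$ satisfies $\mathrm{dist}(y(g),\mathcal B)>C_1h^r$. If $h$ is small, lower semicontinuity at $p$ ensures that each such $p'$ has an optimal decoder in $\mathcal V$. By (5) and (6), $x_0$ is free for this decoder. This proves the claim and the theorem. ∎

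## E Proofs of Theorem 3 and Corollary 2

In this section, constants depend only on $M$ and $\rho$. Set
$$J_0=-\int\log\rho\,dP_0-\tfrac k2\log(2\pi\sigma^2),\qquad \varepsilon=\sigma^{1/11}.$$

### Step 1: Bounding the Optimal Loss

We show, using diagonal encoders only, that for small $\sigma$,
$$\inf J_{P_0}\le J_0+\varepsilon.\tag{7}$$

Let $\delta=\sigma^{1/10}$. Up to volume $O(\delta)$, the manifold is a disjoint union of cells $M_j=\iota_j((0,\delta^2)^k)$, where each $\iota_j$ is an embedding with $d\iota_j^\top d\iota_j=I+O(\delta)$. To obtain these cells, fix a smooth triangulation and cut each simplex into coordinate cubes of side $\delta$. Freeze the metric on each cube, and pack the cube with cubes of side $\delta^2$ for the frozen metric. Each of the two rounds discards a fraction $O(\delta)$.

Let $G$ apply the standard normal distribution function to each coordinate. Choose disjoint open intervals $I_j\subset[\delta,1-\delta]$ of lengths $(1-2\delta)P_0(M_j)$. Let $\alpha_j$ be the coordinatewise increasing affine map from $I_j\times(0,1)^{k-1}$ onto $(0,\delta^2)^k$. Define $f=\iota_j\circ\alpha_j\circ G$ on the corresponding latent slab.

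Call $x\in M_j$ *central* if $\iota_j^{-1}(x)$ is at distance at least $\delta^3$ from the boundary of the cube. Let $z_x$ be its preimage in the slab. Encode $x$ by the Gaussian with mean $z_x$ and standard deviations
$$s_i=\sigma\big/\partial_i(\alpha_j\circ G)_i(z_x).$$
Since $G(z_x)\in[\delta,1-\delta]^k$, we have $s_i\le C\sigma\delta^{-3}=C\delta^7$.

Write $Z_i=(z_x)_i+s_i\xi_i$ with $\xi$ standard normal. When $|\xi|\le1/\delta$, the point $Z$ stays in the slab and $|f(Z)-x|\le(1+O(\delta))\sigma|\xi|$. The complementary event has probability smaller than any power of $\sigma$. So the reconstruction term is at most $k/2+O(\delta)$.

The KL term equals
$$-\tfrac k2\log(2\pi e)-\log\Big(\gamma(z_x)\prod_is_i\Big)+\tfrac12\sum_is_i^2,$$
and $\gamma(z_x)\prod_is_i=\sigma^k|I_j|\delta^{-2k}=\sigma^k\rho(x)(1+O(\delta))$. The loss at a central point is thus at most $-\log\rho(x)-\frac k2\log(2\pi\sigma^2)+O(\delta)$.

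The other points have total mass $O(\delta)$. The unused half-space $\{G_1<\delta\}$ contains a unit cube at distance $O(\sqrt{\log(1/\sigma)})$ from the origin. Divide it into subcubes with side of order $\sigma$, and let $f$ take the points of a $\sigma$-net of $M$ as constant values on them. Set $f=0$ where it is still undefined.

Encode each noncentral point at the center of the subcube of its nearest net point, with covariance $\sigma^4I$. Its loss is $O(\log(1/\sigma))$. The total excess over $J_0$ is $O(\delta\log(1/\sigma))$, which proves (7).

### Step 2: Comparing an Optimum with a Gaussian Channel

Let $(f,\theta)$ now be any optimum for $P_0$, and write $q_x=q_{\theta(x)}$. Define
$$Q(dx,dz)=P_0(dx)\,q_x(z)\,dz,\qquad R(dx,dz)=R_z(dx)\,\gamma(dz),$$
$$R_z(dx)=(2\pi\sigma^2)^{-k/2}e^{-|x-f(z)|^2/2\sigma^2}\,\mathrm{vol}_M(dx).$$

Each $R_z$ has mass at most $1+C\sigma$. Indeed, the part of $M$ within $\sqrt\sigma$ of $f(z)$ projects injectively onto a tangent plane with Jacobian $1-O(\sigma)$. Projection does not increase distances, and the rest of $M$ contributes $O(\sigma^{-k}e^{-1/(2\sigma)})$.

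Put $U=(f(z)-x)/\sigma$. The same estimate at noise level $2\sigma$ gives
$$\int e^{3|U|^2/8}\,dR_z\le C.\tag{8}$$

By (7), $\int\log(dQ/dR)\,dQ=J_{P_0}(f,\theta)-J_0\le\varepsilon$. The mass of $R$ is therefore at least $e^{-\varepsilon}$. Normalizing $R$ and applying Pinsker's inequality gives the first bound in
$$\|Q-R\|_1\le C\sqrt\varepsilon,\qquad \mathbb E_Q\|Q(\cdot\mid Z)-R_Z\|_1\le C\sqrt\varepsilon.\tag{9}$$
For the second, the mass bounds show that the $z$-marginal of $R$ is within $C\varepsilon$ of $\gamma$. So the $z$-marginal of $Q$ is within $C\sqrt\varepsilon$ of $\gamma$, and the triangle inequality applies.

Let $L=\log^2(1/\sigma)$. Apply $ab\le a\log a-a+e^b$ with $a=dQ/dR$ and $b=\frac14|U|^2\mathbf 1\{|U|^2>L\}$. Together with (8) and (9), this gives
$$\mathbb E_Q\big[|U|^2;|U|^2>L\big]\le C\varepsilon,\qquad \mathbb E_Q\big[|U|^8;|U|^2\le L\big]\le C+CL^4\sqrt\varepsilon\le C.\tag{10}$$

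Draw $(X,Z)\sim Q$. Given $Z$, draw $Y\sim Q(\cdot\mid Z)$ independently of $X$. By (3), $f(Z)=\mathbb E[Y\mid X,Z]$. Define
$$\xi=\Sigma(X)^{-1/2}(Z-m(X)),\qquad W=(Y-f(Z))/\sigma,\qquad \Omega=(1+|\xi|^2)(1+|U|^2+|W|^2).$$
Given $X$, the vector $\xi$ is standard normal. Also, $|W|$ has the same law as $|U|$.

Write $\Omega=\Omega_1+\Omega_2$, where $\Omega_2$ collects the terms $|U|^2$ and $|W|^2$ when they exceed $L$. By (10) and Cauchy–Schwarz, $\mathbb E\Omega_1^2\le C$. Splitting on $\{|\xi|^2\le L\}$ and using $|U|,|W|\le2/\sigma$ gives $\mathbb E\Omega_2\le CL\varepsilon+o(1)\to0$.

### Step 3: Identifying the Local Limit

Take any sequence $\sigma\to0$ and any corresponding optima. Fix a chart $\iota$ and a compact coordinate cube in the interior of $M$ on which $\mathrm{II}$ is injective. For $x=\iota(u)$ in this cube and $j\in\mathbb Z^k$, put $x^j=\iota(u+\sigma j)$, which is defined for small $\sigma$.

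Let $r_x(z)$ be the density of $R$ with respect to $\mathrm{vol}_M\otimes dz$, and let $e(x)=\|\rho(x)q_x-r_x\|_1$. By (9), the integral of $e(x^j)$ over the cube tends to zero for each $j$.

Apply Markov's inequality to $\sum_j2^{-|j|}\min\{e(x^j),1\}$, omitting undefined terms, and to the bounds of Step 2. We can then choose $x=x_\sigma$ in the cube such that:

- the maximizer in (1) at $x$ is unique;
- $e(x^j)\to0$ for every $j$;
- conditionally on $X=x$, the variables $\Omega$ are uniformly integrable and $\|Q(\cdot\mid Z)-R_Z\|_1\to0$ in mean.

From now on, condition on $X=x$ and regard functions of $Z$ as functions of $\xi$. Pass to a subsequence along which $x$ converges, and let $\mathsf T$ be the tangent space at the limit. The vectors $b_j=(x^j-x)/\sigma$ converge to the points of a lattice spanning $\mathsf T$.

We have the exact identity $r_{x^j}/r_x=\exp(b_j\cdot U-|b_j|^2/2)$. Since $U$ is bounded in probability and $e(x),e(x^j)\to0$,
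$$\log\frac{q_{x^j}}{q_x}(Z)-\Big(b_j\cdot U-\frac{|b_j|^2}2\Big)\to0\quad\text{in probability}.$$
The logarithm is a polynomial in $\xi$ of degree at most two. It is bounded in probability, so its coefficients are bounded. Along a subsequence, the $\mathsf T$-component of $U$ thus converges in probability to a polynomial map $\phi(\xi)$ of degree at most two.

For every lattice point $b$, the function $e^{b\cdot\phi-|b|^2/2}\gamma$ is a limit of Gaussian densities whose logarithms have converging coefficients. It is integrable by Fatou's lemma, so its quadratic exponent is negative definite. By continuity of the Gaussian integral, its integral is one.

Applying this to all positive and negative multiples of each $b$ shows that $\phi$ has no quadratic part. The identities $\mathbb Ee^{b\cdot\phi}=e^{|b|^2/2}$ then give $\phi(\xi)=O\xi$ for a linear isometry $O:\mathbb R^k\to\mathsf T$.

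The rescaled manifolds $(M-x)/\sigma$ converge locally smoothly to $\mathsf T$. Let $U^\perp$ be the component of $U$ normal to $\mathsf T$. Using (8) for the tails, the law of $W$ under $R_z$ approaches
$$e^{-|U^\perp|^2/2}\,\mathcal N(-U^\perp,I_{\mathsf T})$$
weakly, uniformly for bounded $U$. The mass of $R_Z$ tends to one in probability, so $U^\perp\to0$. Consequently,
$$(\xi,U,W)\to(\xi,O\xi,W')\quad\text{in law},\tag{11}$$
where $W'\sim\mathcal N(0,I_{\mathsf T})$ is independent of $\xi$.

### Step 4: Obtaining Full Rank from Curvature

The score functions of the encoder family at $\theta(x)$ are
$$H_{a,A}(\xi)=a\cdot\xi+\xi^\top A\xi-\operatorname{tr}A,\qquad (a,A)\in\mathbb R^k\times\mathcal S.$$
They have mean zero. Up to an invertible change of coordinates, $dF_f(\theta(x))$ is therefore the map
$$(a,A)\mapsto\mathbb E[H_{a,A}(\xi)f(Z)]=\mathbb E[H_{a,A}(\xi)(Y-x)].$$

Let $S_\sigma$ multiply tangent vectors at $x$ by $\sigma^{-1}$ and normal vectors at $x$ by $\sigma^{-2}$. For $y\in M$, the normal component of $y-x$ has norm at most $C|y-x|^2$. Near $x$ it equals $\frac12\mathrm{II}(\tau,\tau)+O(|\tau|^3)$, where $\tau$ is the tangential component.

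Since $Y-x=\sigma(U+W)$, the random vector $H_{a,A}(\xi)S_\sigma(Y-x)$ is bounded by a constant times $\Omega$. By (11) and uniform integrability, with $\zeta=O\xi+W'$,
$$S_\sigma\,\mathbb E[H_{a,A}(\xi)(Y-x)]\to\mathbb E\big[H_{a,A}(\xi)\big(\zeta+\tfrac12\mathrm{II}(\zeta,\zeta)\big)\big]=Oa+\sum_{i,j}A_{ij}\,\mathrm{II}(O_i,O_j),$$
where $O_i$ is the $i$-th column of $O$. The limit is injective in $(a,A)$, because its two terms are tangent and normal respectively and $\mathrm{II}$ is injective.

The sequence of noise levels and optima was arbitrary. Hence there is $\sigma_0$ such that, for $\sigma<\sigma_0$, every $f\in\mathrm{Opt}(P_0)$ has a point $x\in M$ at which the maximizer is unique and $dF_f(\theta(x))$ is injective.

### Step 5: Passing to Nearby Data

Fix $\sigma<\sigma_0$. If Theorem 3 failed, there would be $p_n\in\mathcal P_+$ converging weakly to $P_0$, with degenerate optima $f_n$. By Lemma 1(a), we may assume that $f_n\to f\in\mathrm{Opt}(P_0)$. Take $x$ from Step 4.

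For large $n$ and all $x'$ in a fixed small ball around $x$, every maximizer for $f_n$ at $x'$ is close to $\theta(x)$. So $dF_{f_n}$ is injective at these maximizers. By Lemma 3, $f_n$ is nondegenerate, which is a contradiction. This proves Theorem 3.

The first assertion of Corollary 2 follows from Theorems 2 and 3. Since $\mathcal P_+$ is weakly dense and its topology is finer than the weak topology, the identifying laws are dense in $\mathcal U$. By Lemma 1(a), for each $j\ge1$, the laws with two optimal decoders at $\Delta$-distance at least $1/j$ form a weakly closed set. The identifying laws are the complement of the union of these sets, so they form a $G_\delta$ set. ∎
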